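\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{theorem}[prop]{Theorem}
\theoremstyle{definition}
\newtheorem{notes}[prop]{Note}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bN}{\beta_{\rm N}}
\newcommand{\one}{\mathbf 1}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{The exponent in the gauge bound on the magnetization\\ of mixed $p$-spin glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gauge theory bounds the magnetization of a spin glass at every temperature by the square root of
its value on the Nishimori line. We ask how far the exponent $1/2$ can be raised for Gaussian Ising
mixed $p$-spin glasses which have no one-spin term, and whose couplings share one ratio of mean to
variance. For all such mean field models we prove $M(\beta)\le 2M(\bN)^{3/4}$, where $M$ is the
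spontaneous magnetization and $\bN$ is the Nishimori inverse temperature. The known small-field
behavior of the Sherrington-Kirkpatrick model shows that $3/4$ is optimal. This improvement is false
in finite dimensions. We construct a one-parameter family of translation invariant,
$\mathbb Z_2$-symmetric models on $\mathbb Z^2$, with fixed finite interaction ranges, along which
$M(\bN)\to0$ and $M(\beta)\ge cM(\bN)^{2/3}>0$ at temperatures tending to zero. The best
temperature-independent bound for short-range models in dimension $d\ge2$ therefore has an exponent
between $1/2$ and $2/3$. We do not determine its value.
\end{abstract}

\section{Introduction}

Nishimori's gauge theory \cite{N,N0} compares a spin glass at an arbitrary inverse temperature $\beta$
with the same system at the inverse temperature $\bN$ on the Nishimori line. Itoi and Sakamoto
\cite{IS} have developed this comparison for Gaussian mixed $p$-spin glasses, both short-range and
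mean field. The proof of their Theorem 2.2 gives two bounds on the magnetization $m$,
\begin{equation}
\E\la m^2\ra_\beta\le\big(\E\la m^2\ra_{\bN}\big)^{1/2},\qquad M_+(\beta)\le M_+(\bN)^{1/2},
\label{IS}
\end{equation}
where $M_+$ is the spontaneous magnetization selected by a weak field of Nishimori type. These bounds
exclude ferromagnetic order at all temperatures when there is none on the Nishimori line. They also have
quantitative uses. Pei \cite{Pe1}, who proved that the ferromagnetic boundary of the
Sherrington-Kirkpatrick (SK) model is vertical, used (\ref{IS}) to estimate the magnetization near that
boundary. For the SK model finer information is now available. Lopatto \cite{Lo} proved full
replica-symmetry breaking at zero field. Pei \cite{Pe2} then showed that a small field $h$ produces a
minimal overlap of order $h^{2/3}$ and a term of order $h^{10/3}$ in the free energy, as expected
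in physics since the work of Parisi and Toulouse \cite{PT}. These are asymptotic results for a fixed
model at a fixed temperature. We know of no earlier improvement of the exponent in (\ref{IS}) for the whole
mean field class, and of no earlier example which limits such an improvement in the short-range class.

We treat both questions, for models with no one-spin term and with a common Nishimori temperature for
all $p$. Let $M(\beta)$ be the spontaneous magnetization selected by a uniform field.
It satisfies $M_+(\beta)\le M(\beta)$, with equality at $\bN$. Theorem \ref{short} gives a model on
$\mathbb Z^2$ with two-, four- and six-spin interactions and a small parameter $\lambda$, such that
\[
M(\bN)\le C\lambda,\qquad M(\beta)\ge c\lambda^{2/3}
\quad\text{for some $\beta$ of order }\lambda^{-1/3}.
\]
Theorem \ref{mean} states that every mean field model obeys
\[
M(\beta)\le 2M(\bN)^{3/4}\quad\text{for all }\beta>0 .
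\]
It needs no assumption on the order of the transition or on the type of replica-symmetry breaking.
The SK model attains the exponent $3/4$. This last fact is in substance contained in \cite{Pe2}, and we
include a short proof only for completeness.

Several ideas come from earlier work. The example uses a Peierls argument for random couplings
\cite{HM} and the erasure decomposition of a symmetric channel \cite{RU}. Its scale $\lambda^{-1/3}$
comes from a balance between weak bonds and a weak field, which is familiar from the spin glass chain
\cite{CM,GD}. The mean field proof uses many replicas with small mutual overlaps, as in \cite{Su,CPS}.
It also uses a concavity property of the Parisi equation. We prove this property by the maximum principle,
in the manner of Borell's proof of Ehrhard's inequality \cite{Bo} and of Lopatto's shape inequalities
\cite{Lo}. In contrast to the lower bound on the concavity in \cite[Proposition 3.1]{Lo}, ours
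does not degenerate when the distribution function of the Parisi measure is small.

\section{Mixed $p$-spin glasses in finite dimensions}

\subsection{Definitions}

We use the models of \cite{IS}. Put $\Lambda_L:=[0,L-1]^d\cap\mathbb Z^d$ and $N:=|\Lambda_L|$. For
$\sigma\in\{1,-1\}^{\Lambda_L}$ write $\sigma_X:=\prod_{i\in X}\sigma_i$. Fix a finite nonempty set
$Q\subset\{2,3,\dots\}$. For each $p\in Q$ fix a finite family ${\cal A}_p$ of $p$-point subsets of
$\mathbb Z^d$, and let ${\cal B}_p$ consist of their translates contained in $\Lambda_L$. The Hamiltonian is
\begin{equation}
H(\sigma):=-\sum_{p\in Q}\sum_{X\in{\cal B}_p}J_X\sigma_X .
\label{Ham}
\end{equation}
The couplings $J_X$ are independent Gaussian variables of mean $\mu_p>0$ and variance $\Delta_p^2>0$.
Throughout, we assume that
\[
\bN:=\mu_p/\Delta_p^2\quad\text{does not depend on }p .
\]
The symbol $\la\cdot\ra_\beta$ denotes the Gibbs expectation for any number of independent replicas, and
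$\E$ denotes the expectation over the disorder. We write
$\la f;g\ra:=\la fg\ra-\la f\ra\la g\ra$ and
\[
m(\sigma):=\frac1N\sum_i\sigma_i,\qquad R_{a,b}:=\frac1N\sum_i\sigma_i^a\sigma_i^b .
\]
Let $\la\cdot\ra_{\beta,\mu_1,\Delta_1}$ be the Gibbs expectation with additional independent Gaussian
fields of mean $\mu_1$ and variance $\Delta_1^2$. Define
\[
M(\beta):=\lim_{\mu_1\searrow0}\limsup_{L\to\infty}\E\la m\ra_{\beta,\mu_1,0},\qquad
M_+(\beta):=\limsup_{\mu_1\searrow0}\limsup_{L\to\infty}\E\la m\ra_{\beta,\mu_1,\sqrt{\mu_1/\bN}} .
\]

A sequence of sets $A=A_L$ of configurations of $k$ replicas is called \emph{negligible} at $\beta$ if
$\limsup_LN^{-1}\log\E\la\one_A\ra_\beta<0$. This is equivalent to
\begin{equation}
\limsup_{L\to\infty}N^{-1}\E\log\la\one_A\ra_\beta<0 .
\label{quenched}
\end{equation}
One direction is Jensen's inequality. For the other, note that $\log\la\one_A\ra_\beta\le0$ is an
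$O(\sqrt N)$-Lipschitz function of standard Gaussian variables when $A\neq\emptyset$. If its mean is at most
$-aN$, Gaussian concentration gives $\E\la\one_A\ra_\beta\le e^{-aN/2}+e^{-ca^2N}$.

\subsection{Gauge bounds on the spontaneous magnetization}

This subsection uses only $\E J_X=\bN{\rm Var}J_X$ and $\sum_X{\rm Var}J_X=O(N)$, so it applies to
the mean field models of Section 3 as well. The gauge identities \cite{N,N0}, \cite[Lemma 2.1]{IS} state that
\begin{equation}
\E\la f(\sigma^1,\dots,\sigma^k)\ra_\beta=\E\big\la\la f(\sigma^1\tau,\dots,\sigma^k\tau)\ra_\beta\big\ra_{\bN}
\label{gauge}
\end{equation}
for every $f$, where $\tau$ is sampled at $\bN$ with the same couplings. In particular, $m$ and $R_{1,2}$ have
the same law under $\E\la\cdot\ra_{\bN}$. The identities remain true in fields with $\mu_1=\bN\Delta_1^2$.

\begin{lemma}\label{char}
$M(\beta)$ is the supremum of those $r$ for which $\{m\ge r\}$ is not negligible at $\beta$. Moreover,
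$M_+(\beta)\le M(\beta)$ and $M_+(\bN)=M(\bN)$. If all $p\in Q$ are even, then
$\limsup_L\E\la m^2\ra_\beta\le M(\beta)^2$.
\end{lemma}

\begin{proof}
Call the supremum $r^*$, and take $r<r^*<r'$. Add $\sum_i(y+\sqrt s\,g_i)\sigma_i$ to $-\beta H$, where
$y,s\ge0$ and the $g_i$ are standard Gaussian. Let $P_L(y,s)$ be the resulting value of $N^{-1}\E\log Z$.
With probability tending to one, this changes each Gibbs weight by a factor at most $e^{2(y+\sqrt s)N}$.
A negligible event therefore still has vanishing probability when $y,s$ are small. Applied to $\{m\ge r'\}$, this gives
$M(\beta)\le r^*$ and $M_+(\beta)\le r^*$.

Restricting the partition function to $\{m\ge r\}$ and using (\ref{quenched}), we get
\begin{equation}
\limsup_{L\to\infty}\,[P_L(y,0)-P_L(0,0)]\ge yr .
\label{gain}
\end{equation}
Convexity in $y$ then gives $M(\beta)\ge r$. Hence $M(\beta)=r^*$.

Now let $\beta=\bN$. We have $\partial_yP_L=\E\la m\ra$ and $\partial_sP_L=\frac12(1-\E\la R_{1,2}\ra)$. The event
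$\{R_{1,2}\ge r'\}$ is negligible by (\ref{gauge}), so for small $s$
\[
\liminf_{L\to\infty}\,[P_L(s,s)-P_L(s,0)]\ge \tfrac s2(1-r') .
\]
On the diagonal $y=s$, (\ref{gauge}) gives $\frac d{ds}P_L(s,s)=\frac12(1+\E\la m\ra)$. Combining these facts with
(\ref{gain}) and Fatou's lemma, we find $1+M_+(\bN)\ge2r+1-r'$. Thus $M_+(\bN)\ge r^*$.

If all $p$ are even, then $\{|m|\ge r'\}$ is negligible by symmetry, which gives the last claim.
\end{proof}

\begin{lemma}\label{replica}
Let $r,q>0$. Suppose that for all $k$ and all $\epsilon>0$ the event
\[
\{m(\sigma^a)\ge r-\epsilon\ \text{ for } a\le k,\quad R_{a,b}\le q+\epsilon\ \text{ for }a<b\le k\}
\]
is not negligible at $\beta$. Then $r^2\le qM(\bN)$. In particular, $M(\beta)\le M(\bN)^{1/2}$.
\end{lemma}

\begin{proof}
Let $\epsilon<r$, and call the event $A$. Sample $\sigma^1,\dots,\sigma^k$ at $\beta$ and $\tau^1,\dots,\tau^n$ at $\bN$.
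By (\ref{gauge}) and Jensen's inequality, the event that $(\sigma^a\tau^j)_{a\le k}\in A$ for every $j\le n$ has
averaged probability at least $(\E\la\one_A\ra_\beta)^n$.

Let $\bar\sigma$ and $\bar\tau$ be the barycenters of the two families, and normalize the inner product by $1/N$.
On this event $\|\bar\sigma\|^2\le q+\epsilon+1/k$ and $\bar\sigma\cdot\bar\tau\ge r-\epsilon$. Therefore
\[
\|\bar\tau\|^2\ge\rho:=\frac{(r-\epsilon)^2}{q+\epsilon+1/k}.
\]
If $n>1/\rho$, two of the $\tau^j$ must then have overlap at least $\rho-1/n$. So
$\{R_{1,2}\ge\rho-1/n\}$ is not negligible at $\bN$, and neither is $\{m\ge\rho-1/n\}$. Lemma \ref{char} gives
$M(\bN)\ge\rho-1/n$. Let $n,k\to\infty$ and $\epsilon\to0$.

For the last claim we may assume $M(\beta)>0$, and we take $q=1$ and $r=M(\beta)$.
\end{proof}

\subsection{$\mathbb Z_2$-symmetry breaking with exponent $2/3$}

\paragraph{The model.} Let $d=2$ and $Q=\{2,4,6\}$, with one interaction range for each $p$:
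\begin{equation}
A_2=\{0,3\}\times\{0\},\quad A_4=\{0,1,2,3\}\times\{0\},\quad A_6=\{0,1,2\}\times\{0,1\}.
\label{ranges}
\end{equation}
Choose
\begin{equation}
\mu_2=\Delta_2^2=\mu_6=\Delta_6^2=\mu,\qquad \mu_4=\Delta_4^2=\lambda,
\label{param}
\end{equation}
so that $\bN=1$. The number $\mu$ will be large and fixed, and $\lambda$ will be small.

For a site $x$ we abbreviate $x+(j,0)$ to $x+j$. Intervals, inequalities and congruences between sites of one
row refer to the first coordinate, and all congruences are modulo $3$. Put
\[
\eta_x:=\sigma_x\sigma_{x+1}\sigma_{x+2},\qquad
w_x:=\sigma_x\sigma_{x+1}\sigma_{x+2}\sigma_{x+3}=\sigma_x\eta_{x+1}=\eta_x\sigma_{x+3}.
\]
The variables $\eta_x$ live on the box $V:=[0,L-3]\times[0,L-1]$. Since $\eta_x\eta_{x+1}=\sigma_x\sigma_{x+3}$,
\begin{equation}
-H=\sum_{\{x,y\}\subset V,\ |x-y|=1}J_{xy}\eta_x\eta_y+\sum_xK_xw_x .
\end{equation}
Here $J_{xy}$ has mean and variance $\mu$, and $K_x$ has mean and variance $\lambda$. It is convenient to
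define these couplings on all of $\mathbb Z^2$.

The first sum orders $\eta$, but leaves each row of $\sigma$ with four equivalent states. The second sum then acts on $\sigma$
as a weak field. We shall show that the response to this field grows linearly in $\beta$ up to
$\beta$ of order $\lambda^{-1/3}$.

For two sites $a$ and $b=a+3n$ with $n\ge1$, define the \emph{string}
\[
S(a,b):=\{a+2,\,a+3,\,a+5,\,a+6,\dots,b-1,\,b\}=\{x\in(a,b]:x\not\equiv a+1\}.
\]
Reversing the spins in $S(a,b)$ reverses $\eta_a$ and $\eta_b$ and no other $\eta_x$. It reverses $w_x$ exactly
for $x$ in
\[
D(a,b):=\big(S(a,b)\setminus\{b-1\}\big)\cup\{a-1\}.
\]
Both sets have $2n$ elements.

Fix a site $z$ at the center of $V$. Let $V^\circ$ be the set of sites which are at distance at least
$\sqrt L$ from the boundary of $V$, and whose row is at distance at least $20$ from $z$.
In this subsection, $o(1)$ denotes a quantity which vanishes, uniformly in the positions of the sites in $V^\circ$,
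in the limit
\begin{equation}
\text{first }L\to\infty,\qquad\text{then }\beta\to\infty\text{ and }\beta^3\lambda\to0,\qquad\text{with $\mu$ fixed}.
\label{limit}
\end{equation}

For a set $\gamma$ of edges put $J_\gamma:=\sum_{e\in\gamma}J_e$. For large $\mu$,
\begin{equation}
\PP(J_\gamma<6|\gamma|)\le e^{-0.49\mu|\gamma|}.
\label{tail}
\end{equation}
Let $B_y$ be the event that $J_\gamma<6|\gamma|$ for some $\gamma$ whose dual is a circuit surrounding $y$.

\begin{lemma}\label{peierls}
Let $\mu$ be large. For $y\in V^\circ$ there is a random variable $r_y\ge0$ with $\E r_y=o(1)$ such that
\[
\la\one_{\{\eta_y\ne\eta_z\}}\ra_\beta\le\one_{B_y}+\one_{B_z}+r_y .
\]
\end{lemma}

\begin{proof}
If $\eta_y\ne\eta_z$, there is a minimal edge cut $\gamma$ of $V$ which separates $y$ from $z$, and $\eta$ changes sign across
each of its edges. The cut is the edge boundary of a set $A\subset V$. Its dual is either a circuit around
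$y$ or $z$, or a path between two boundary points. In the second case $|\gamma|\ge\sqrt L/2$.
Hence there are at most $Cn^23^n$ possible cuts with $|\gamma|=n$. By (\ref{tail}), the probability that
$J_\gamma<6|\gamma|$ for some cut of the second kind vanishes as $L\to\infty$.

Fix a cut with $|\gamma|=n$. We construct a spin flip $T$ which depends on $\gamma$ and $J$, but not on $\sigma$ or $K$.
Call a site \emph{light} if its four edges all have $|J|\le1$. For each horizontal edge $\{x-1,x\}\in\gamma$,
let $x^*$ be the first light site among $x+4,x+7,\dots$. Reverse the half row $[x+2,\infty)$, and then the string
$S(x+1,x^*)$. The combined move reverses $\eta$ exactly on $[x,\infty)\setminus\{x^*\}$, and reverses $w$ only
inside $[x-1,x^*]$. In addition, reverse every whole row whose leftmost site belongs to $A$. This changes no $w_x$.

Let $T$ be the composition of all these moves, restricted to $\Lambda_L$. It reverses $\eta$ on a set which differs from $A$
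in at most $n$ light sites. It reverses $w$ only inside the union $Y$ of the intervals $[x-1,x^*]$.
If $\eta$ changes sign across every edge of $\gamma$, then
\[
H(T\sigma)-H(\sigma)\le-2J_\gamma+8n+2\sum_{x\in Y}|K_x| .
\]
The Gibbs probability of the cut is thus at most $e^{-2\beta n}$ whenever $J_\gamma\ge6n$ and $\sum_Y|K_x|\le n$.

It remains to control $\sum_Y|K_x|$. Divide the sites into six classes, according to the first coordinate modulo $3$ and the second
modulo $2$. Within a class, sites are light independently, with a positive probability which depends only on $\mu$.
Each search for a site $x^*$ stays in one class. Perform the searches of a class one after another. Given the earlier
searches, the number of new sites inspected in the next one is dominated by a geometric variable. There are at most $n$ searches, and
$|Y|$ is at most $3n$ plus three times the number of inspected sites. So for every $\epsilon>0$ there is
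$R=R(\mu,\epsilon)$ with $\PP(|Y|>Rn)\le\epsilon^n$ for all $n$. Since $K$ is independent of $Y$,
\[
\PP\Big(\sum_{x\in Y}|K_x|>n\Big)\le\epsilon^n+e^{-sn}\big(\E e^{s|K_x|}\big)^{Rn}\le2\epsilon^n ,
\]
if we first choose $s$ large and then $\lambda$ small. The sum $\sum_nCn^23^n(e^{-2\beta n}+2\epsilon^n)$ becomes
arbitrarily small, and the lemma follows.
\end{proof}

The next lemma says that the four states of a row remain in thermal competition. The condition
$\beta^3\lambda\to0$ is needed here.

\begin{lemma}\label{soft}
If $x,y\in V^\circ$ lie in the same row and $x\not\equiv y$, then
\[
\E|\la\sigma_x\eta_z\ra_\beta|=o(1),\qquad\E|\la\sigma_x\sigma_y\ra_\beta|=o(1).
\]
\end{lemma}

\begin{proof}
Put $t:=(\beta^3\lambda)^{1/3}$ and $\hat J_a:=\sum_{v:|v-a|=1}J_{av}$. The \emph{ring} of $a$ is the cycle of
eight edges which bounds the $3\times3$ block of sites centered at $a$. Call $a$ \emph{soft} if the following three conditions hold.
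The edges of its ring have $J\ge10^3$. All other edges within distance $10$ of $a$ have $|J|\le1$. Finally, $|\hat J_a|\le t/\beta$.

A site is soft with probability at least $c(\mu)t/\beta$, and these events are independent for sites spaced $30$ apart.
Hence with probability $1-o(1)$ there are soft sites $a<x<b$ with $a\equiv b\equiv y-1$ and $b-a\le\beta/t^2$.
Choose such a pair as a function of $J$, and let $T$ reverse $S(a,b)$. Either observable $f$ in the statement is odd
under $T$. Writing $G$ for the Gibbs measure, we obtain
\begin{equation}
|\la f\ra|\le\sum_\sigma\big(G(\sigma)-G(T\sigma)\big)_+\le\big\la\min\{1,\beta|H(T\sigma)-H(\sigma)|\}\big\ra .
\label{tv}
\end{equation}

Suppose that $\eta$ is not constant on the ring of $a$, and set the $15$ spins in $a+[-1,3]\times[-1,1]$ equal to $+1$.
The ring gains an energy of at least $2000$. At most $84$ other edges and $24$ terms $K_vw_v$ are affected. With probability
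$1-o(1)$ these terms have $|K_v|\le1$, and then the total gain is at least $1000$. So the Gibbs probability that
$\eta$ is not constant on the ring is at most $2^{15}e^{-1000\beta}$. The same holds for $b$.
When $\eta$ is constant on each of the two rings,
\[
\beta|H(T\sigma)-H(\sigma)|\le4t+2\beta\Big|\sum_{v\in D(a,b)}K_vw_v\Big| .
\]
Write $K_v=\lambda+\sqrt\lambda\,g_v$, $k:=|D(a,b)|$ and $\Theta:=\sum_{v\in D(a,b)}g_vw_v$. At fixed $J$, Gaussian
integration by parts gives $\E\la\Theta^2\ra\le k+2\beta\sqrt\lambda\,k\,\E\la|\Theta|\ra$. It follows that
$(\E\la\Theta^2\ra)^{1/2}\le\sqrt k+2\beta\sqrt\lambda\,k$. Since $\beta^2\lambda k\le t$,
\[
\beta\,\E\Big\la\Big|\sum_{v\in D(a,b)}K_vw_v\Big|\Big\ra\le t/\beta+\sqrt t+2t=o(1).
\]
The expectation of (\ref{tv}) is therefore $o(1)$.
\end{proof}

We now localize the gauge transformation. Given $J$, \emph{mark} each site $a$ independently with probability
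$\min\{1,e^{-2\hat J_a}\}$. Within one congruence class of one row, the marks are independent, with probability
\[
\theta:=2\,\PP(\hat J_a<0)=e^{-2\mu+O(\log\mu)} .
\]
For $b=a+3n$, let $I_{ab}$ be the event that $a$ and $b$ are marked and $a+3,\dots,b-3$ are not. Thus
$\PP(I_{ab})=\theta^2(1-\theta)^{n-1}$.

\begin{lemma}\label{local}
Let $a,b\in V^\circ$, and let $f$ be odd under the reversal of $S(a,b)$. For every $\beta$,
\[
\E\one_{I_{ab}}\la f\ra_\beta=\E\one_{I_{ab}}\la f\ra_\beta\tanh\Xi,\qquad \Xi:=\sum_{x\in D(a,b)}K_x .
\]
The same holds in Gaussian fields with $\mu_1=\Delta_1^2$, if the fields on $S(a,b)$ are added to $\Xi$.
\end{lemma}

\begin{proof}
The gauge transformation on $S(a,b)$ reverses the eight couplings $J$ at $a$ and $b$, all terms of $\Xi$, and the sign of $\la f\ra_\beta$.
The density of the four couplings at $a$, multiplied by the probability of marking $a$, is proportional to
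$\exp(-\sum_vJ_{av}^2/2\mu-|\hat J_a|)$. This function is even, and the same is true at $b$.
So on $I_{ab}$ the density of the disorder is $e^{\Xi}$ times an invariant function. After symmetrization, both sides become the
integral of $\la f\ra_\beta\sinh\Xi$ against that function.
\end{proof}

\begin{theorem}\label{short}
Consider the model (\ref{ranges}), (\ref{param}) on $\mathbb Z^2$. For every sufficiently large $\mu$ there are
$c,C>0$ such that, for all $\lambda>0$,
\begin{equation}
\limsup_{L\to\infty}\big(\E\la m^2\ra_{\bN}\big)^{1/2}\le M(\bN)\le C\lambda ,
\label{up}
\end{equation}
and, whenever $C\le\beta\le c\lambda^{-1/3}$,
\begin{equation}
M(\beta)\ge\liminf_{L\to\infty}\big(\E\la m^2\ra_\beta\big)^{1/2}\ge c\beta\lambda .
\label{low}
\end{equation}
Consequently, if $\kappa>2/3$, neither of the inequalities
\[
M(\beta)\le C'M(\bN)^\kappa,\qquad
\liminf_{L\to\infty}\E\la m^2\ra_\beta\le C'\limsup_{L\to\infty}\big(\E\la m^2\ra_{\bN}\big)^\kappa
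\]
holds with a constant $C'$ independent of $\lambda$ and $\beta$.
\end{theorem}

\begin{proof}
The first inequalities in (\ref{up}) and (\ref{low}) follow from Lemma \ref{char}. The last assertion follows
by taking $\beta=c\lambda^{-1/3}$ and $\lambda\to0$.

\emph{The Nishimori line.} Add fields with $\mu_1=\Delta_1^2=s$, and take a site $x\in V^\circ$ at distance at least
$2\sqrt L$ from the boundary. Except on an event whose probability vanishes as $L\to\infty$, there is a unique pair $a<x\le b$
in $V^\circ$ such that $a\equiv x$ and $I_{ab}$ occurs. The mean of $n=(b-a)/3$ is at most $2/\theta$.
Given the marks, $\Xi$ has mean and variance $v=2n(\lambda+s)$, so the conditional mean of $\tanh^2\Xi$ is at most
$\min\{1,v+v^2\}\le2v$. Lemma \ref{local} and the Cauchy-Schwarz inequality give, up to a vanishing error,
\[
\E\la\sigma_x\ra\le\big(\E\la\sigma_x\ra^2\big)^{1/2}\big(8(\lambda+s)/\theta\big)^{1/2}.
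\]
At $\bN$ we have $\E\la\sigma_x\ra^2=\E\la\sigma_x\ra$. Hence $M(\bN)=M_+(\bN)\le8\lambda/\theta$.

\emph{Reduction to a covariance.} We return to zero field and work in the limit (\ref{limit}). For $a$ and $b=a+3n$ in $V^\circ$, put
\[
I:=I_{ab},\qquad U:=\eta_z\sum_{x\in S(a,b)}\sigma_x,\qquad W:=\sum_{x\in D(a,b)}w_x .
\]
Apart from a set of expected size $O(L^{3/2})$, every site lies in exactly two strings $S(a,b)$ for which $I_{ab}$ occurs,
and no site lies in more. Therefore
\[
2L^2\,\E\la m\eta_z\ra=\sum_{a,b}\E\one_I\la U\ra+O(L^{3/2}).
\]
Apply Lemma \ref{local}, use $|\tanh\Xi-\Xi|\le\Xi^2$, and integrate by parts in $K$. This yields
\[
\E\one_I\la U\ra=\beta\lambda\,\E\one_I\la U;W\ra+O\big(\lambda n^3\,\PP(I)\big).
\]
Let $k_n$ be the lower limit of $\theta^{-2}\inf_a\E\one_I\la U;W\ra$ in (\ref{limit}), for fixed $n$. Since $|\la U;W\ra|\le8n^2$ and
$\PP(I)$ decays exponentially in $n$, we may pass to the limit term by term:
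\begin{equation}
\liminf_{L\to\infty}\E\la m\eta_z\ra\ge\beta\lambda\Big(\frac{\theta^2}2\sum_{n\ge1}k_n-o(1)\Big).
\label{response}
\end{equation}
As $\E\la m\eta_z\ra\le(\E\la m^2\ra)^{1/2}$, the bound (\ref{low}) follows once we show that $\sum_nk_n>0$.

\emph{Positivity.} Write $U=U_1+U_2$, where $U_1$ and $U_2$ are the contributions of the two congruence classes in $S(a,b)$.
Lemma \ref{soft} gives $\E|\la U\ra|=o(1)$ and $\E|\la U_1U_2\ra|=o(1)$ for fixed $n$. Since $2UW\ge U^2-(U-W)^2$,
\begin{equation}
2\,\E\one_I\la U;W\ra\ge\E\one_I\la U_1^2+U_2^2\ra-\E\one_I\la(U-W)^2\ra-o(1).
\label{split}
\end{equation}
Let ${\cal N}\le3n$ be the number of $y\in[a+20,b-20]$ with $\eta_y\ne\eta_z$. A circuit of length less than $20$
around such a site $y$, or around $z$, crosses no edge at $a$ or $b$. For longer circuits, conditioning on the marks at $a$ and $b$
increases probabilities by a factor at most $\theta^{-2}$. By (\ref{tail}), for large $\mu$,
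\[
\PP(B_y\mid a,b\text{ marked})\le\sum_{j=4}^{19}j3^je^{-0.49\mu j}+\theta^{-2}\sum_{j\ge20}j3^je^{-0.49\mu j}\le\frac\delta2,
\qquad\delta:=e^{-1.9\mu},
\]
and the same bound holds for $B_z$. Lemma \ref{peierls} then gives
\begin{equation}
\theta^{-2}\,\E\one_I\la{\cal N}\ra\le3n\min\{\delta,(1-\theta)^{n-1}\}+o(1).
\label{defects}
\end{equation}

We have $W=\sum_{x\in S(a,b)}\sigma_x\eta_{x'}$, where $x'=x+1$ if $x\equiv a$ and $x'=x-3$ if $x\equiv a+2$.
The sites $x'$ are distinct and lie in $[a-1,b+1]$. Thus $|U-W|\le2({\cal N}+42)$, and
$(U-W)^2\le24n{\cal N}+C_0$ with an absolute constant $C_0$.

If ${\cal N}=0$, then $\sigma$ has period $3$ on $[a+20,b-20]$, so that $|U_1|,|U_2|\ge n-28$. Suppose that $56\le n\le1/(8\delta)$.
Since $\theta\le\delta$, (\ref{defects}) shows that
\[
\theta^{-2}\,\E\one_I\la\one_{\{{\cal N}=0\}}\ra\ge1-n\theta-3n\delta-o(1)\ge\tfrac12-o(1).
\]
Inserting these bounds in (\ref{split}), we find for every $n\ge1$
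\[
2k_n\ge\frac{n^2}4\,\one_{\{56\le n\le1/(8\delta)\}}-72n^2\min\{\delta,(1-\theta)^{n-1}\}-C_0(1-\theta)^{n-1}.
\]
The positive terms sum to at least an absolute constant times $\delta^{-3}=e^{5.7\mu}$. The negative terms sum to
$O(\delta\mu^3\theta^{-3}+\theta^{-1})=e^{4.1\mu+O(\log\mu)}$. So $\sum_nk_n>0$ for large $\mu$, as required.
\end{proof}

\begin{notes}\label{higher}
For $d\ge3$, the ranges (\ref{ranges}) define independent copies of the planar model, and $M(\beta)$ is unchanged.
The statements of Theorem \ref{short} about $M$ therefore hold in every dimension $d\ge2$.
\end{notes}

\section{Mean field mixed $p$-spin glasses}

\subsection{Definitions}

Now let $\Lambda_L:=\{1,\dots,L\}$, and let ${\cal B}_p$ be the family of all its $p$-point subsets. In (\ref{Ham}), the coupling
$J_X$ has mean $L^{1-p}\mu_p$ and variance $L^{1-p}\Delta_p^2$. As before, $Q\subset\{2,3,\dots\}$ is finite and
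$\mu_p=\bN\Delta_p^2$. Put $\xi(x):=\sum_{p\in Q}\Delta_p^2x^p/p!$. Uniformly in the configurations,
\begin{equation}
-H=H^0+L\bN\xi(m)+O(1),\qquad\E H^0(\sigma^1)H^0(\sigma^2)=L\xi(R_{1,2})+O(1),
\label{decomp}
\end{equation}
where $H^0$ is a centered Gaussian process.

We recall the facts about centered models that we need. Let $\zeta(x)=\sum_{p\ge2}c_px^p\not\equiv0$ have $c_p\ge0$ and radius of
convergence larger than one. Let $H_\zeta$ be the standard mixed $p$-spin Hamiltonian with covariance $L\zeta(R_{1,2})$, and
consider the Gibbs weights $\exp(H_\zeta+hLm)$ with $h\ge0$. For a probability measure $\nu$ on $[0,1]$ put $\alpha(t):=\nu([0,t])$.
Let $\Phi$ solve the Parisi equation
\[
\Phi_t+\tfrac12\zeta''(t)\big(\Phi_{xx}+\alpha(t)\Phi_x^2\big)=0,\qquad\Phi(1,x)=\log2\cosh x,
\]
and write $u:=\Phi_x$.

\begin{itemize}
\item[(P1)] The limit $F(h)$ of $L^{-1}\E\log Z$ is the minimum over $\nu$ of
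$\Phi(0,h)-\frac12\int_0^1t\zeta''(t)\alpha(t)dt$ \cite{T,Pa2}. The minimizer, called the Parisi measure, is unique \cite{AC2}.
\item[(P2)] The function $u$ is odd in $x$, with $|u|\le1$ and $0<u_x\le1$. Each $x$-derivative of $u$ is continuous and bounded uniformly in $\nu$.
The function $u$ and these derivatives converge uniformly when $\nu$ converges weakly \cite{AC1}.
\item[(P3)] Let $\nu$ be the Parisi measure, and let $dX_t=\zeta''\alpha\,u(t,X_t)dt+\sqrt{\zeta''}\,dB_t$ with $X_0=h$, where $B$ is a Brownian motion.
For $t\in{\rm supp}\,\nu$ one has $\E u(t,X_t)^2=t$ and $\zeta''(t)\E u_x(t,X_t)^2\le1$ \cite[Proposition 1.1]{JT}.
\item[(P4)] If all $c_p>0$, the averaged law of $R_{1,2}$ converges to the Parisi measure. Moreover, the Ghirlanda-Guerra identities
\[
n\,\E\la f\phi(R_{1,n+1})\ra-\E\la f\ra\,\E\la\phi(R_{1,2})\ra-\sum_{a=2}^n\E\la f\phi(R_{1,a})\ra\longrightarrow0
\]
hold for continuous $\phi$ and bounded functions $f$ of the overlaps of $n$ replicas \cite{Pa3}, \cite[Section 3.7]{Pa1}.
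\end{itemize}

Three standard consequences will be used. First, the functional in (P1) is jointly continuous in $(\zeta,h,\nu)$, so by uniqueness
the Parisi measure depends continuously on $(\zeta,h)$. Second, the convex function $F$ is touched from above at each $h$ by a smooth function.
It is therefore differentiable, and $F'(h)=u(0,h)$ for the Parisi measure. Third, this differentiability and Gaussian concentration imply that $m\to F'(h)$ in
probability under $\E\la\cdot\ra$.

\subsection{The magnetization and the smallest overlap}

\begin{lemma}\label{shape}
For every $\zeta$, $\nu$ and $t$, and for $x\ge0$,
\begin{equation}
-u_{xx}(t,x)\ge\frac\pi2\,u(t,x)\,u_x(t,x)^2 .
\label{concave}
\end{equation}
\end{lemma}

\begin{proof}
By (P2) we may assume that $\nu$ has finite support. Let $\varphi$ be the standard normal density, and define the odd function $\psi$ by
$u=2\int_0^\psi\varphi$. Then
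\begin{equation}
u_x=2\varphi(\psi)\psi_x,\qquad u_{xx}=2\varphi(\psi)(\psi_{xx}-\psi\psi_x^2).
\label{probit}
\end{equation}
We claim that $v:=\psi_{xx}\le0$ for $x\ge0$. Given the claim, $-u_{xx}\ge\psi u_x^2/(2\varphi(\psi))$. This proves (\ref{concave}), because
$2\varphi\le\sqrt{2/\pi}$ and $u\le\sqrt{2/\pi}\,\psi$.

At $t=1$ we have $u=\tanh x$ and $v=\psi_x(\psi\psi_x-2u)$. The claim is then equivalent to
\[
\omega(\psi):=4u\varphi(\psi)/\psi-(1-u^2)\ge0\qquad(\psi>0).
\]
This holds because $\omega(\infty)=0$ and $\omega'(\psi)=4\varphi(\psi)\,(2\psi\varphi(\psi)-u)/\psi^2\le0$.

We proceed backward through the intervals $[t_0,t_1)$ on which $\alpha$ is constant, using the time $s=\zeta'(t_1)-\zeta'(t)$.
Let $Z$ be standard normal, and let $[\,\cdot\,]$ denote the average over $x+\sqrt sZ$ with weight $e^{\alpha\Phi(t_1,\cdot)}$. With $u_1:=u(t_1,\cdot)$,
the Cole-Hopf formula gives
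\begin{gather*}
u=[u_1],\qquad u_x=[u_1']+\alpha[(u_1-u)^2],\\
u_{xx}=[u_1'']+3\alpha[u_1'(u_1-u)]+\alpha^2[(u_1-u)^3].
\end{gather*}
Note that $[1-u_1^2]+[(u_1-u)^2]=1-u^2$. By induction over the intervals, $0<u_x\le1-u^2$ and $|u_{xx}|\le C_\nu(1-u^2)$.
Mills' inequality gives $1-u^2\le C\varphi(\psi)/(1+|\psi|)$. By (\ref{probit}), the functions $(1+|\psi|)\psi_x$ and $(1+|\psi|)v$ are therefore bounded.

The equation $u_s=\frac12u_{xx}+\alpha uu_x$ becomes $\psi_s=\frac12\psi_{xx}-\frac12\psi\psi_x^2+\alpha u\psi_x$. Differentiating twice and using (\ref{probit}), we obtain
\[
v_s=\tfrac12v_{xx}+(\alpha u-\psi\psi_x)\,v_x+\big(3\alpha u_x-\tfrac52\psi_x^2-\psi v\big)\,v-\alpha u_x\psi\psi_x^2 .
\]
The function $v$ and both coefficients in parentheses are bounded. The last term is nonpositive for $x\ge0$, and $v=0$ at $x=0$.
The maximum principle on the half line shows that $v\le0$ is preserved on the interval. This proves the claim.
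\end{proof}

\begin{lemma}\label{smallest}
Let $h>0$ and $r:=F'(h)$, and let $q$ be the smallest point in the support of the Parisi measure. Then $0<r^2\le q$ and
\[
q^3\le16\,r^2,\qquad q-\frac{\zeta'(q)}{\zeta''(q)}\le r^2 .
\]
\end{lemma}

\begin{proof}
Put $f(x):=u(q,h+\sqrt{\zeta'(q)}\,x)$, and evaluate $f$ and its derivatives at a standard normal variable $Z$. Since $\alpha=0$ on $[0,q)$, (P3) gives
\begin{equation}
\E f=r>0,\qquad\E f^2=q,\qquad\E f'^2\le\zeta'(q)/\zeta''(q)\le q .
\label{moments}
\end{equation}
In particular $r^2\le q$. Let $a_k$ be the coefficients of $f$ in the orthonormal Hermite basis. Then
\begin{equation}
0\le{\cal D}:=\sum_{k\ge2}(k-1)a_k^2=\E f'^2-q+r^2\le r^2 .
\label{deficit}
\end{equation}
The second assertion follows from ${\cal D}\ge0$ and (\ref{moments}).

Put ${\cal T}:=-\E ff''$. By the Cauchy-Schwarz inequality,
\[
{\cal T}=-\sum_{k\ge0}\sqrt{(k+1)(k+2)}\,a_ka_{k+2}\le\sqrt{{\cal D}\,(\E f'^2+2q)}\le\sqrt{3q{\cal D}} .
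\]
Lemma \ref{shape} and the oddness of $u$ give $-ff''\ge\frac\pi2f^2f'^2$ on the whole line. Hence
\[
{\cal T}\ge\frac\pi2\,\E f^2f'^2\ge\frac\pi2\,(\E Zff')^2=\frac\pi2\,(\E f'^2-{\cal T})^2 .
\]
Let $\rho:=r/\sqrt q$ and $\rho_0:=\sqrt{{\cal D}/q}\le\rho$. Suppose first that $\rho\le1/4$. The function $x^2-\sqrt3x$ decreases on $[0,1/4]$, so
\[
\E f'^2-{\cal T}\ge q\,(1-\rho^2+\rho_0^2-\sqrt3\rho_0)\ge q\,(1-\sqrt3\rho)>0.
\]
Together with ${\cal T}\le\sqrt3\,q\rho$, this yields
\[
q\le\frac{2\sqrt3}{\pi(1-\sqrt3/4)^2}\,\rho\le4\rho .
\]
If $\rho>1/4$, then $q\le1\le4\rho$ as well. The inequality $q\le4\rho$ is the first assertion.
\end{proof}

\begin{lemma}\label{many}
Suppose that $r:=M(\beta)\in(0,1)$. Take $\zeta=\beta^2\xi$, choose $h>0$ with $F'(h)=r$, and let $q$ be as in Lemma \ref{smallest}.
Then $r^2\le qM(\bN)$.
\end{lemma}

\begin{proof}
Such an $h$ exists because $F'$ is continuous, $F'(0)=0$ and $F'(\infty)=1$. Fix $k$, and put
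\[
E_\epsilon:=\{|m-r|\le\epsilon\},\qquad A_\epsilon:=E_\epsilon^k\cap\{R_{a,b}\le q+\epsilon\ \text{ for }a<b\le k\}.
\]
By Lemma \ref{replica}, it suffices to show that $A_\epsilon$ is not negligible at $\beta$.

First consider the centered model with $\zeta_s(x):=\zeta(x)+s\sum_{p\ge2}4^{-p}x^p$ in the field $h$. For small $s>0$ its magnetization converges to a
point of $(r-\epsilon,r+\epsilon)$, since the derivatives of the convex free energies converge to $F'$.
Its Parisi measure gives a mass $c>0$ to $[0,q']$, for some $q'<q+\epsilon$ which is not an atom.

Let $\Omega_n$ be the event that all overlaps between $n$ replicas are at most $q'$. By (P4), for each $a\le n$,
\[
\E\la\one_{\Omega_n}\one_{\{R_{a,n+1}>q'\}}\ra-\frac{1-c}n\,\E\la\one_{\Omega_n}\ra\longrightarrow0 .
\]
A union bound and induction give $\liminf_L\E\la\one_{\Omega_k}\ra\ge c^{k-1}$. So $\liminf_L\E\la\one_{A_\epsilon}\ra>0$ in this model, and
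Gaussian concentration gives $L^{-1}\E\log\la\one_{A_\epsilon}\ra\to0$.

Next let $\la\cdot\ra'$ correspond to the weights $\exp(\beta H^0+hLm)$. The quantity $L^{-1}\E\log\la\one_{A_\epsilon}\ra$ is a difference of two
free energies of $k$ replicas. By (\ref{decomp}) and Gaussian interpolation, replacing $H_{\zeta_s}$ by $\beta H^0$ changes it by $O(k^2(s+1/L))$.
Letting $s\to0$, we get $L^{-1}\E\log\la\one_{A_\epsilon}\ra'\to0$.

Finally, on $E_\epsilon$ the difference between $-\beta H$ and $\beta H^0+hLm$ oscillates by at most $C(\epsilon L+1)$. Comparing the two measures
conditioned on $E_\epsilon$, we find
\[
\la\one_{A_\epsilon}\ra_\beta\ge e^{-Ck(\epsilon L+1)}\,\la\one_{E_\epsilon}\ra_\beta^k\,\la\one_{A_\epsilon}\ra' .
\]
The event $E_\epsilon$ is not negligible, by Lemma \ref{char}. Hence $\limsup_LL^{-1}\E\log\la\one_{A_\epsilon}\ra_\beta\ge-Ck\epsilon$.
The left side is nondecreasing in $\epsilon$, and $C$ does not depend on $\epsilon$. So the left side vanishes for every $\epsilon>0$.
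\end{proof}

\begin{theorem}\label{mean}
For every mean field model with finite $Q\subset\{2,3,\dots\}$ and $\mu_p=\bN\Delta_p^2$, and for every $\beta>0$,
\[
M_+(\beta)\le M(\beta)\le2M(\bN)^{3/4}=2M_+(\bN)^{3/4}.
\]
If $3\in Q$, then also $M(\beta)\le\Delta_3^{-1}\sqrt{2\xi''(1)}\,M(\bN)$.
\end{theorem}

\begin{proof}
The relations between $M_+$ and $M$ are in Lemma \ref{char}. Put $r:=M(\beta)$. There is nothing to prove if $r\le0$.
If $r=1$, then $M(\bN)=1$ by Lemma \ref{replica}, and both bounds hold because $\xi''(1)\ge\Delta_3^2$.
In the remaining case, Lemmas \ref{smallest} and \ref{many} give
\[
r^6\le q^3M(\bN)^3\le16\,r^2M(\bN)^3 ,
\]
which is the first bound. If $3\in Q$, then $q\xi''(q)-\xi'(q)\ge\Delta_3^2q^2/2$. Lemma \ref{smallest} gives $r^2\ge\Delta_3^2q^2/(2\xi''(1))$.
Inserting this bound on $q$ in $r^2\le qM(\bN)$ proves the second claim.
\end{proof}

\subsection{Optimality of the exponent $3/4$}

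The following proposition is not claimed as new. Its main step (\ref{field}) is a weak form of the small-field expansion in \cite[Theorem 3]{Pe2}.

\begin{prop}\label{SK}
Consider the SK model $Q=\{2\}$, with $\Delta_2=1$ and $\mu_2=\bN=1+\epsilon$. Fix $\beta>1$. As $\epsilon\searrow0$, one has $M(\bN)=2\epsilon+O(\epsilon^2)$ and,
with some $c_\beta>0$,
\[
M(\beta)\ge\liminf_{L\to\infty}\big(\E\la m^2\ra_\beta\big)^{1/2}\ge c_\beta\,\epsilon^{3/4}.
\]
Thus the exponent $3/4$ in Theorem \ref{mean} cannot be raised.
\end{prop}

\begin{proof}
On the Nishimori line, $M_+(\bN)$ is the largest solution of $x=\E\tanh(\mu_2^2x+\mu_2\sqrt x\,Z)$ \cite{KM,ACCM}. Its expansion gives the first claim.

Let $\zeta(x)=\beta^2x^2/2$, and let $h>0$ be small. We use the notation of Lemma \ref{smallest}, and put $\Gamma(t):=\E u(t,X_t)^2$.
It\^o's formula gives $\Gamma'=\beta^2\E u_x^2$. On an interval where $\alpha$ is constant, it also gives
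\[
\Gamma'''=\beta^6\,\E\big(u_{xxx}^2-12\alpha u_xu_{xx}^2+6\alpha^2u_x^4\big).
\]
At $x=0$ we have $u_{xx}=0$, and $u_{xxx}\le-\frac\pi2u_x^3<0$ by Lemma \ref{shape}. By (P2), there is $t_0>0$ such that the displayed expression
is positive for $t\le t_0$ and small $h$. The support of the Parisi measure then has no gap between two of its points in $[0,t_0]$.
Indeed, on such a gap $\Gamma'$ would be strictly convex, at most $1$ at both ends, and equal to $1$ on average, by (P3).

At $h=0$ the support is an interval $[0,q_\beta]$ with $q_\beta>0$ \cite[Theorem 1.1]{Lo}. By continuity of the Parisi measure, for small $h$
the support thus contains a nondegenerate interval which starts at $q$. So $\Gamma'(q)=1$, which means that ${\cal D}=r^2$ in (\ref{deficit}).

Now $r=u(0,h)$ is of order $h$, $r^2\le q$, and $|u_{xx}(q,x)|\le C|x|$. Therefore
\[
r^2={\cal D}\le\tfrac12\E f''^2\le Cq^2(q+h^2)\le C'q^3 ,
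\]
and so $r^2/q=O(h^{4/3})$. Moreover, $a_1=\beta\sqrt q\,u_x(0,h)$ and $a_1^2\ge q-2r^2$. Since $u(0,\cdot)$ is concave on $[0,\infty)$,
\begin{equation}
F'(h)=u(0,h)\ge h\,u_x(0,h)\ge\frac h\beta\,(1-Ch^{4/3}).
\label{field}
\end{equation}

For the model with bias $\mu_2$, the limit of $L^{-1}\E\log Z$ is $\max_{h\ge0}[F(h)-h^2/(2\beta\mu_2)]$ \cite{Ch}. By (\ref{field}), every maximizer
satisfies $h\ge c\epsilon^{3/4}$. The left derivative of the maximum in $\mu_2$ is therefore at least $c'\epsilon^{3/2}$.
At finite $L$ the derivative is $\frac\beta2\E\la m^2\ra_\beta+O(1/L)$. Convexity in $\mu_2$ and Lemma \ref{char} complete the proof.
\end{proof}

\section{Conclusions and discussions}

We have studied the inequality $M(\beta)\le CM(\bN)^\kappa$ for Gaussian mixed $p$-spin glasses without a one-spin term.
As in (\ref{IS}), the constant is required to be independent of the temperature and of the coupling constants.

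For mean field models the largest possible exponent is exactly $3/4$, by Theorem \ref{mean} and Proposition \ref{SK}. The proof shows where the square root
is lost. Gauge symmetry gives the stronger bound $M(\beta)^2\le qM(\bN)$, in which $q$ is the smallest overlap at the given magnetization,
and the square root results from the estimate $q\le1$. The stability of the Parisi solution forces $q^3\le16M(\beta)^2$.
We do not claim that the constant $2$ in Theorem \ref{mean} is optimal.

For short-range models in $d\ge2$, Theorem \ref{short} and Note \ref{higher} exclude every exponent above $2/3$. This remains so if $C$ may depend on the
interaction ranges, and if only $\mathbb Z_2$-symmetric models are admitted. In $d=2$ the same example limits the first inequality of (\ref{IS}).
The mean field exponent therefore does not follow from gauge symmetry and the equivalence of all sites.

The example has two limitations. It requires $\beta/\bN\to\infty$, so it says nothing about bounds whose constant depends on this ratio.
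Its lower bound concerns $M(\beta)$ and the mean square magnetization, and we have not proved it for $M_+(\beta)$.
Together with Lemma \ref{replica}, it places the supremum of the possible short-range exponents in $[1/2,2/3]$. Whether this supremum equals $1/2$ remains open.

\end{document}
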